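# Sensitivities of Any Fixed Order in Nearly Linear Time for Discretized Distributed Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric derivatives of a quantity of interest in box-constrained distributed control of semilinear elliptic and parabolic equations. The problems are discretized by mass-lumped linear finite elements on quasi-uniform meshes with $N$ nodes, with a time step of order $h^2$ in the parabolic case. The parameter has one value per node and enters the data locally. The dual method of Griesse and Vexler then needs $N+1$ linear-quadratic problems for the Hessian. We assume Lipschitz diffusion coefficients, bounded zeroth order coefficients, a uniformly invertible linearized state operator, strict complementarity, and a second order condition which controls the $L^2$ norm of the state. We prove that polylogarithmically many linear-quadratic problems suffice for all derivatives up to any fixed order. After $N\operatorname{polylog}(N/\varepsilon)$ exact arithmetic operations, a randomized algorithm returns any such derivative of the discrete problem to accuracy $\varepsilon$ in $\operatorname{polylog}(N/\varepsilon)$ operations. This count includes the solution of the linear systems. Given the constants in the assumptions, the bounds are independent of the regularization parameter and of the active set. An example shows that the underlying rank estimate fails if the second order condition is not uniform.

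**Key words.** sensitivity analysis, PDE-constrained optimization, quantity of interest, active sets, hierarchical matrices

**AMS subject classifications.** 49K40, 49M41, 65F55, 65Y20, 90C31

## 1. Introduction.

This paper is concerned with the cost of differentiating an output functional, the quantity of interest, through the solution of a PDE-constrained optimization problem. Griesse and Vexler [8] showed that its gradient with respect to a parameter $p\in\mathcal P$ requires one linear-quadratic problem, and its Hessian $1+\dim\mathcal P$ such problems. If the parameter is a distributed field, such as a source, a target or an initial value, then $\dim\mathcal P$ grows with the mesh. The Hessian then costs far more than the optimization, and higher derivatives cost more still.

We remove this growth for a class of discretized distributed control problems with $N$ nodes and $N$ parameters. The class is fixed below and in Assumptions 2.1 and 2.2. Its main restrictions are local dependence on the parameter, strict complementarity, and a second order condition in the norm $\alpha\|q\|^2+\|u\|^2$, where $u$ is the state, $q$ the control and $\alpha$ the regularization parameter. For tracking of the full state under a linear state equation, the last condition holds with constant one for every $\alpha$ and every active set. Within this class we obtain three results.

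1. The inverse of the linearized optimality system has polylogarithmic numerical rank between separated boxes, uniformly in $\alpha$ and in the active set (Theorem 3.2).
2. A randomized algorithm computes this inverse in compressed form in nearly linear time, with the same uniformity (Theorem 3.4).
3. For fixed $k$, nearly linear preprocessing makes each of the $N^k$ derivatives of order $k$ available in polylogarithmic time (Theorem 3.6).

The second result also applies to each step of an active set Newton method whose matrix satisfies the same conditions.

These are statements about asymptotic complexity in exact arithmetic, and the exponents of the logarithms are large. The derivatives are those of the discrete problem, whose active set is locally constant. We make no claim about their limit under mesh refinement. Boundary control and flow problems, which appear in the examples of [8], are not covered.

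We now relate these results to earlier work. Globally low-rank approximations of sensitivities are used in [10], and tensor trains for higher derivatives in [1]. Their efficiency depends on spectral decay, which can disappear as $\alpha\to0$; see section 4.1. Hierarchical compression of Hessians was proposed and tested in [2]. For uniformly elliptic operators with bounded coefficients, approximability of the inverse by hierarchical matrices is proved in [3, 6], and recovery from polylogarithmically many solves in [4, 15]. Nearly linear algorithms are given in [16]. Our system instead has a coefficient which jumps between $0$ and $1/\alpha$ on an arbitrary set of nodes. Preconditioners that are robust in $\alpha$ are available without constraints [17], and preconditioners for active set systems are studied in [14, 18]. We know of no earlier nearly linear complexity bound which is uniform in both $\alpha$ and the active set. Nor do we know of one, even without constraints, that gives access to all entries of the higher derivative tensors.

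Several tools are borrowed. The iteration over nested boxes is from [3], and the parameter-dependent norm is of the kind used in [17, 20]. The recovery algorithm is the peeling method of [13] with the coloring of [11]. We analyze it with the estimates of [9, 19], following the treatment of weak admissibility in [5]. Chains of shifted matrices as preconditioners appear in [12]. Our summation of tree diagrams is in the spirit of the fast multipole method [7].

**Problem setting.** Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain with a shape-regular, quasi-uniform simplicial mesh of size $h$ and nodal basis $\varphi_\nu$. Let $a(x)$ be a symmetric, uniformly positive definite, Lipschitz continuous matrix. For interior vertices $\nu$ we put
$$
m_\nu=\int_\Omega\varphi_\nu,\qquad a_{\nu\mu}=\int_\Omega a\nabla\varphi_\mu\cdot\nabla\varphi_\nu,\qquad (A_hv)_\nu=m_\nu^{-1}\sum_\mu a_{\nu\mu}v_\mu ,
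$$
where $v$ vanishes at boundary vertices. We treat two cases together.

*Elliptic case.* The node set $\mathcal N$ consists of the interior vertices. We set $A_0=A_h$, $D=d$, and $(v,w)=\sum m_\nu v_\nu w_\nu$.

*Parabolic case.* The nodes are the pairs of an interior vertex and a time $t_n=n\Delta t$, $1\le n\le n_T$. The final time $n_T\Delta t$ is fixed and $\Delta t\asymp h^2$. We set $D=d+2$, use the weights $\Delta t\,m_\nu$ in the scalar product, and define
$$
(A_0v)^n=(v^n-v^{n-1})/\Delta t+A_hv^n,\qquad v^0=0 .
$$

In both cases $N=|\mathcal N|\asymp h^{-D}$, and we assume $N\ge2$. Norms, gradients and adjoints $^*$ refer to $(\cdot,\cdot)$. The weights are mutually comparable, so operator norms are equivalent to Euclidean spectral norms.

For $p\in\mathbb R^{\mathcal N}$, $\alpha>0$, and possibly infinite bounds $b_-\le b_+$, the problem is
$$
(\mathbf{OP}(p))\qquad
\begin{array}{c}
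\text{minimize } J(u,p)+\dfrac\alpha2\|q-\bar q\|^2\\[2mm]
\text{subject to } A_0u+f(u,p)=q,\quad b_-\le q\le b_+ .
\end{array}
$$
A control acting on a subdomain is included by setting $b_-=b_+=0$ elsewhere. Given a branch $(U(p),Q(p))$ of local solutions and a functional $I$, the reduced quantity of interest is
$$
i(p)=I(U(p),Q(p),p).
$$

Section 2 contains the assumptions and a stability estimate for the linearized optimality system. The three results are proved in section 3. Section 4 gives an example which satisfies the assumptions and one which shows the role of the second order condition.

## 2. Optimality system.

The Lagrangian is
$$
\mathcal L(u,q,z,p)=J(u,p)+\frac\alpha2\|q-\bar q\|^2+(z,\,q-A_0u-f(u,p)).
$$
Let $x_0=(u_0,q_0,z_0)$ satisfy the first order conditions at $p_0$. We write $\mathcal I$ for the set of nodes with $b_-<q_0<b_+$, and $\chi$ for its indicator. Vectors are identified with diagonal matrices where appropriate. We fix an order $k\ge2$ and a constant $c_0\ge1$.

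**Assumption 2.1 (local data).**

1. $J$ and $I$ are sums of one term per node. The term at $\nu$, and likewise $f_\nu$, depends only on variables within a fixed number of cells and time steps of $\nu$.
2. The terms of $J$ and $f$ are of class $C^{k+1}$, and those of $I$ of class $C^k$.
3. At the reference point, each derivative of these terms up to those orders can be evaluated in $O(1)$ operations. These derivatives and the entries of $z_0$ are bounded by $N^{c_0}$.

**Assumption 2.2 (regular solution).**

1. The multiplier $\alpha(q_0-\bar q)+z_0$ is nonzero at each node outside $\mathcal I$ with $b_-<b_+$.
2. The matrices $f'_u(u_0,p_0)$ and $\gamma=\nabla^2_{uu}\mathcal L(x_0,p_0)$ are diagonal, with entries bounded by $c_0$. The operator $A=A_0+f'_u(u_0,p_0)$ is invertible, with $\|A^{-1}\|\le c_0$.
3. There is $\rho\in(0,1]$ such that, whenever $Av=r$ and $r=\chi r$,
$$
\alpha\|r\|^2+(\gamma v,v)\ge\rho\,\big(\alpha\|r\|^2+\|v\|^2\big).\tag{2.1}
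$$

The sign of $\gamma$ is not restricted. For each fixed $\alpha$, the second order condition of [8, Lemma 2.2] implies (2.1) with some $\rho>0$.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ may depend on $\Omega$, $a$, the final time, the mesh and locality constants, $c_0$, $\rho$ and $k$. They do not depend on $h$, $\alpha$, $\mathcal I$ or the accuracy $\varepsilon\in(0,1/2]$. We put
$$
\lambda=\log(N/\varepsilon).
$$
The algorithms are given the reference solution and the constants above. An operation is an exact arithmetic operation, square root, rounding or comparison, or the drawing of a standard normal number.

The sensitivity problems of [8] are linear-quadratic problems with the optimality system
$$
\gamma\,\delta u-A^*\delta z=r_1,\qquad \chi(\alpha\,\delta q+\delta z)=\chi r_2,\qquad \delta q=\chi\,\delta q,\qquad \delta q-A\,\delta u=r_3 .\tag{2.2}
$$
Put $\beta=\chi/\alpha$ and $\zeta=\delta z-\chi r_2$, so that $\delta q=-\beta\zeta$. Then (2.2) is equivalent to
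$$
B\begin{pmatrix}\delta u\\ \zeta\end{pmatrix}=\begin{pmatrix}r_1+A^*\chi r_2\\ r_3\end{pmatrix},\qquad
B=\begin{pmatrix}\gamma&-A^*\\-A&-\beta\end{pmatrix},
$$
together with $\delta q=r_3+A\,\delta u$ and $\delta z=\zeta+\chi r_2$. With $G=B^{-1}$, the solution operator of (2.2) is therefore
$$
\mathcal K=P_0+P_1GP_2 .\tag{2.3}
$$
The matrices $P_0,P_1,P_2$ couple only neighboring nodes, have entries bounded by $N^C$, and do not contain $\alpha$. Conversely, a product with $G$ is one solve of (2.2) with $r_2=0$.

We shall need $B$ for an arbitrary diagonal $\beta\ge0$. With $S=A^{-1}\beta^{1/2}$, consider the condition
$$
\mathrm{Id}+S^*\gamma S\ge\rho\,(\mathrm{Id}+S^*S).\tag{2.4}
$$
For $\beta=\chi/\alpha$ it follows from (2.1) on substituting $r=\beta^{1/2}\xi$. For $\gamma=\mathrm{Id}$ it holds for every $\beta$. Define
$$
E=AA^*+\beta,\qquad W=\operatorname{diag}(\mathrm{Id},E),\qquad \Lambda=(\mathrm{Id}+\beta)^{1/2}.
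$$
Since $c_0^{-2}\le AA^*\le N^C$, we have
$$
c\,\Lambda^2\le E\le N^C\Lambda^2 .\tag{2.5}
$$

**Lemma 2.3.** *Let item 2 of Assumption 2.2 and (2.4) hold for a diagonal $\beta\ge0$. Then $\widehat B=W^{-1/2}BW^{-1/2}$ is invertible and $\|\widehat B\|+\|\widehat B^{-1}\|\le C$. In particular $\|G\|\le C$.*

*Proof.* The bound for $\widehat B$ follows from the Cauchy–Schwarz inequality. Let $B(u,z)=(r,r')$. Put $g=A^*E^{-1}r'$ and $g'=\beta^{1/2}E^{-1}r'$. Then
$$
r'=Ag+\beta^{1/2}g',\qquad \|g\|^2+\|g'\|^2=(E^{-1}r',r').
$$
With $\xi=\beta^{1/2}z+g'$, the two equations give $u=-g-S\xi$ and $A^*z=\gamma u-r$. Hence
$$
(\mathrm{Id}+S^*\gamma S)\,\xi=g'-S^*(\gamma g+r).
$$
Testing with $\xi$ and using (2.4) yields $\|\xi\|+\|S\xi\|\le C(\|r\|+\|g\|+\|g'\|)$. The same bound follows for $u$, $A^*z$ and $\beta^{1/2}z$. This proves the estimate for $\widehat B^{-1}$, and (2.5) gives the one for $G$. ∎

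Under Assumptions 2.1 and 2.2, the system (2.2) is thus uniquely solvable. The implicit function theorem gives a $C^k$ branch of solutions of the optimality system with the controls outside $\mathcal I$ frozen. By strict complementarity and (2.1), it consists of strict local minimizers of $\mathbf{OP}(p)$ for $p$ near $p_0$. We use this branch to define $i$.

## 3. Sensitivity analysis.

### 3.1. Outline of ideas.

The active set and $\alpha$ enter $B$ only through the diagonal matrix $\beta$. They therefore disappear from the commutator of $B$ with a cutoff function, and they only increase the norm induced by $W$. This yields a uniform rank estimate for $G$ (section 3.2), so $G$ can be reconstructed from few solves (section 3.3).

The same estimate holds for all shifts $E+s$. Lowering $s$ step by step, we use each reconstructed inverse as a preconditioner for the next, and no external solver is needed. Finally, each derivative of $i$ is a sum of diagrams with edges $G$. These can be summed scale by scale (section 3.4).

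We first introduce the hierarchy of boxes. In the elliptic case, the time coordinate is omitted everywhere.

Translate $\Omega$ into the positive orthant. Choose $h_0\asymp h$ so that no half-open cube of the grid with spacing $h_0$ contains two vertices. We identify the node $(x,t_n)$ with the lattice point $(\lfloor x/h_0\rfloor,n)$. For $\nu=(y,n)$ let
$$
\pi_l(\nu)=\big(\lfloor y/2^l\rfloor,\lfloor n/4^l\rfloor\big).
$$
The level sets of $\pi_l$ are the *boxes of level $l$*. Such a box is a cube of side $\ell=2^lh_0$ times a time interval of length $4^l\Delta t\asymp\ell^2$. At some level $L=O(\log N)$, $L\ge1$, a single box contains all nodes.

The *offset* of two boxes of the same level is the difference of their values of $\pi_l$. They are *adjacent* if the offset has maximum norm at most one. A *block* of level $l\ge1$ is a pair of nonadjacent boxes with adjacent parents. A block of level $0$ is any pair of nodes with adjacent parents. The blocks partition $\mathcal N\times\mathcal N$, and their offsets have maximum norm at most $7$.

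A *hierarchical matrix of rank $R$* is a matrix whose blocks are all given in factored form with rank at most $R$. It can be applied in $O(NRL)$ operations. Sorting the factors by level, offset and column, we can write it as a sum of $O(RL)$ *elementary kernels*
$$
(\nu,\mu)\mapsto g(\nu)\,g'(\mu)\,\mathbf 1\big[\pi_l(\mu)=\pi_l(\nu)+o\big].\tag{3.1}
$$
Matrices with two components per node, such as $G$, are treated componentwise.

### 3.2. A uniform rank estimate.

Fix a node $(x_*,t_*)$ and a length $h\le\ell\le C$, and let
$$
w(x,t)=\big(\ell+|x-x_*|+|t-t_*|^{1/2}\big)^{-1}.
$$
This weight satisfies $|\nabla w|\le w^2$. It varies by a bounded factor between neighboring cells and time steps, and it is bounded below on the computational domain. We write $[A^*,\eta]=A^*\eta-\eta A^*$.

**Lemma 3.1.** *Let item 2 of Assumption 2.2 hold. Let $\theta\ge1$, and let $\eta$ be a smooth function on $\mathbb R^d\times\mathbb R$ with*
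$$
|\nabla\eta|\le\theta w,\qquad |\nabla^2\eta|+|\partial_t\eta|\le\theta^2w^2 .
$$
*For each $\delta_1\in(0,1]$ there is a subspace of $\mathbb R^{\mathcal N}$ of codimension at most $C(\theta/\delta_1)^D\log N$ on which*
$$
\|[A^*,\eta]z\|\le\delta_1\|A^*z\| .
$$

*Proof.* We identify $z^n$ with its finite element function, extended by zero outside $\Omega$. Put
$$
X=\|w^2z\|,\qquad Y^2=\sum_n\Delta t\int w(\cdot,t_n)^2|\nabla z^n|^2,\qquad Z=\|A^*z\| .
$$
In the elliptic case, $Y^2=\int w^2|\nabla z|^2$.

In the parabolic case, $A_0^*=\partial+A_h$, where $(\partial z)^n=(z^n-z^{n+1})/\Delta t$ and $z^{n_T+1}=0$. Since $A_h$ is self-adjoint and positive, summation by parts gives $(\partial z,A_hz)\ge0$. In both cases we therefore have
$$
\|\partial z\|^2+\|A_hz\|^2\le\|A_0^*z\|^2\le(1+c_0^2)^2Z^2 .\tag{3.2}
$$

*Step 1: The commutator.* The diagonal part of $A^*$ commutes with $\eta$. Let $I_h$ denote nodal interpolation at all vertices, including those on the boundary. At each time level,
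$$
([A_h,\eta]z)_\nu=m_\nu^{-1}\sum_\mu a_{\nu\mu}(\eta_\mu-\eta_\nu)(z_\mu-z_\nu)+z_\nu\,m_\nu^{-1}\int a\nabla I_h\eta\cdot\nabla\varphi_\nu .
$$
The first term is bounded by $C\theta w$ times the maximum of $|\nabla z|$ on the patch of $\nu$. The integral in the second term equals
$$
-\int\operatorname{div}(a\nabla\eta)\,\varphi_\nu+\int a\nabla(I_h\eta-\eta)\cdot\nabla\varphi_\nu .
$$
As $a$ is Lipschitz, this is at most $Cm_\nu\theta^2w^2$ in modulus. Finally, $([\partial,\eta]z)^n=(\eta^n-\eta^{n+1})z^{n+1}/\Delta t$. Summing the squares gives
$$
\|[A^*,\eta]z\|\le C(\theta Y+\theta^2X).\tag{3.3}
$$

*Step 2: A weighted energy estimate.* Let $w_K$ be a value of $w$ on a cell $K$ at a fixed time level. On $K$,
$$
|\nabla I_h(w^2z)-w_K^2\nabla z|\le Cw_K^3\max_K|z| .
$$
By Young's inequality,
$$
\int_Ka\nabla z\cdot\nabla I_h(w^2z)\ge c\,w_K^2\int_K|\nabla z|^2-Cw_K^4\int_Kz^2 .
$$
Summed over cells and time levels, the left-hand side is $(A_hz,w^2z)$. With (3.2) we obtain
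$$
Y^2\le C(ZX+X^2).\tag{3.4}
$$

*Step 3: The subspace.* Let $\tilde z$ interpolate $z^1,\dots,z^{n_T+1}$ linearly in time. Extend it by $z^1$ on $[0,t_1]$ and by zero for later times.

For $\delta\in(0,1)$, partition $\mathbb R^d\times[0,\infty)$ into the maximal dyadic boxes $P$, of spatial side $\ell_P$ and duration $\ell_P^2$, such that $\ell_P\sup_Pw\le\delta$. The function $1/w$ is Lipschitz in the parabolic metric, so maximality implies $c\delta\le\ell_Pw\le\delta$ on $P$. The boxes meeting $\Omega\times[0,t_{n_T+1}]$ lie in a fixed bounded set. Their number is at most $C\delta^{-D}$ times the integral of $w^D$ over that set, hence at most $C\delta^{-D}\log N$.

Require $\tilde z$ to have mean zero on each of these boxes. Poincaré's inequality gives
$$
\int_P\tilde z^2\le C\Big(\ell_P^2\int_P|\nabla\tilde z|^2+\ell_P^4\int_P|\partial_t\tilde z|^2\Big).
$$
We multiply by $\sup_Pw^4$, sum over $P$, and use (3.2). This yields $X\le C(\delta Y+\delta^2Z)$.

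Inserting this in (3.4) shows that $Y\le C\delta Z$ for all sufficiently small $\delta$, and then $X\le C\delta^2Z$. By (3.3), the choice $\delta=c\,\delta_1/\theta$ proves the lemma. ∎

In the next theorem, $\Lambda$ is extended by the identity to the first component.

**Theorem 3.2.** *Let item 2 of Assumption 2.2 and (2.4) hold for a diagonal $\beta\ge0$. Let $\sigma,\sigma'$ be nonadjacent boxes of the same level. Then the submatrix of $\Lambda G\Lambda$ with rows in $\sigma$ and columns in $\sigma'$ is within $\varepsilon$ of a matrix of rank at most $C\lambda^{D+2}$. The same is true of $G$ and of $\Lambda E^{-1}\Lambda$. The constant does not depend on $\beta$.*

*Proof.* Let $n=\lceil C_1\lambda\rceil$, where $C_1$ is fixed at the end, and let $\ell$ be the spatial side of $\sigma$. If $\ell\le C_2nh$, then $\sigma$ contains $O(n^D)$ nodes and there is nothing to prove. We assume the opposite, with $C_2$ large.

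Let $\sigma(s)$ be the box $\sigma$ enlarged on each side by $s$ times its side lengths. For $s<1$ it does not meet $\sigma'$. For $1\le j\le n$, choose a smooth cutoff $\eta_j$ which equals one on $\sigma((j-1)/n)$ and is supported in $\sigma((j-\frac12)/n)$. With $w$ centered at a node of $\sigma$, these functions can be chosen to satisfy the hypothesis of Lemma 3.1 with $\theta=Cn$. Since $\ell>C_2nh$, the function $\eta_{j+1}$ equals one at all nodes in the support of $\eta_j$ and at their neighbors. Hence
$$
[B,\eta_j]=[B,\eta_j]\,\eta_{j+1}\qquad(j<n).
$$

Let $x=Gr$ with $r$ supported in $\sigma'$. Then $B\eta_jx=[B,\eta_j]x$. With $M_j=G[B,\eta_j]$ we obtain $\eta_jx=M_j\eta_{j+1}x$ for $j<n$, and $\eta_nx=M_nx$. Therefore
$$
\mathbf 1_\sigma G\,\mathbf 1_{\sigma'}=\mathbf 1_\sigma M_1\cdots M_nG\,\mathbf 1_{\sigma'} .\tag{3.5}
$$

Both $\gamma$ and $\beta$ commute with $\eta_j$. Consequently,
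$$
W^{1/2}M_jW^{-1/2}=\widehat B^{-1}\begin{pmatrix}0&-Y_j\\Y_j^*&0\end{pmatrix},\qquad Y_j=[A^*,\eta_j]E^{-1/2}.
$$
We have $\|A^*z\|\le\|E^{1/2}z\|$ for every $\beta\ge0$. By Lemma 3.1, $Y_j$ is thus the sum of a matrix of norm at most $\delta_1$ and one of rank at most $C(n/\delta_1)^D\log N$. By Lemma 2.3 we can choose $\delta_1$, independently of $\beta$, so that
$$
W^{1/2}M_jW^{-1/2}=H_j+H_j',\qquad \|H_j\|\le\tfrac12,\qquad \operatorname{rank}H'_j\le Cn^D\log N .
$$

The product of these $n$ matrices differs from $H_1\cdots H_n$ by a matrix of rank at most $Cn^{D+1}\log N$. By (3.5), the submatrix of $\Lambda G\Lambda$ differs from a matrix of this rank by
$$
\mathbf 1_\sigma\,\Lambda W^{-1/2}\,H_1\cdots H_n\,\widehat B^{-1}\,W^{-1/2}\Lambda\,\mathbf 1_{\sigma'} .
$$
By (2.5) and Lemma 2.3, this has norm at most $C2^{-n}$, which is at most $\varepsilon$ for large $C_1$.

The assertion for $G$ follows because $\Lambda\ge\mathrm{Id}$ is diagonal. For $\gamma=\mathrm{Id}$, the lower right component of $G$ is $-E^{-1}$, which gives the last assertion. ∎

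### 3.3. Computation of the inverse.

We first record the version of the peeling algorithm that we need. The Frobenius norm is denoted by $\|\cdot\|_F$, and the pseudoinverse by $\dagger$.

**Lemma 3.3.** *Let $R\ge1$. Suppose that each submatrix of $X$ belonging to two nonadjacent boxes of the same level is within $\varepsilon_0$ of a matrix of rank at most $R$. From $O(RL)$ products with $X$ and $X^\top$, and $O(NR^2L^2)$ further operations, one can compute a random hierarchical matrix $\widehat X$ of rank $2R+1$ with*
$$
\mathbb E\,\|X-\widehat X\|_F^2\le N^C\varepsilon_0^2 .
$$

*Proof.* We use the following estimate [9, 19]. Let $V$ have $t\le s$ orthonormal columns, and let $\Psi$ be a standard Gaussian matrix with $2s+1$ columns. For any fixed matrix $F$,
$$
\mathbb E\,\|F-V(\Psi^\top V)^\dagger\Psi^\top F\|_F^2\le2\,\|F-VV^\top F\|_F^2 .\tag{3.6}
$$
Indeed, with $F_\perp=F-VV^\top F$, the error is the orthogonal sum of $F_\perp$ and $-V(\Psi^\top V)^\dagger\Psi^\top F_\perp$. The matrices $\Psi^\top V$ and $\Psi^\top F_\perp$ are independent, and $\mathbb E\|(\Psi^\top V)^\dagger\|_F^2=t/(2s-t)\le1$.

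Apply (3.6) to $F^\top$ and the leading $R$ right singular vectors of $F$. For a Gaussian matrix $\Phi$ with $2R+1$ columns, this shows that projecting $F$ onto the range of $F\Phi$ has an expected squared error of at most twice the squared Frobenius distance of $F$ from rank $R$.

We treat the levels from $L-1$ down to $0$. At level $l$, let $Y$ be $X$ minus the approximations already computed. Let $\Delta$ be the part of $Y$ on blocks of higher level, that is, the error committed so far.

Color the boxes of level $l$ by the residue of $\pi_l$ modulo $16$ in each coordinate. Write $[\sigma]$ for the union of the boxes with the color of $\sigma$. If $(\sigma,\sigma')$ is a block of level $l$, then $\sigma'$ is the only box in $[\sigma']$ whose parent is adjacent to that of $\sigma$. So $Y_{\sigma,[\sigma']}$ consists of $X_{\sigma,\sigma'}$ in the columns $\sigma'$ and of entries of $\Delta$ in all other columns. The analogous statement holds for $Y_{[\sigma],\sigma'}$.

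Draw new Gaussian matrices $\Phi$ and $\Psi$ with $2R+1$ and $4R+3$ columns. For each color, multiply $Y$ by the restriction of $\Phi$ to that color, and $Y^\top$ by the restriction of $\Psi$. For each block, let $V$ be an orthonormal basis of the range of $Y_{\sigma,[\sigma']}\Phi_{[\sigma']}$, and set
$$
\widehat X_{\sigma,\sigma'}=V(\Psi_\sigma^\top V)^\dagger\,\Psi_{[\sigma]}^\top Y_{[\sigma],\sigma'} .
$$

We use (3.6) with $V$ extended by zero to $[\sigma]$, and then the projection estimate. Conditionally on the previous levels,
$$
\begin{aligned}
\mathbb E\|X_{\sigma,\sigma'}-\widehat X_{\sigma,\sigma'}\|_F^2
&\le2\,\mathbb E\|(\mathrm{Id}-VV^\top)X_{\sigma,\sigma'}\|_F^2+2\|\Delta_{[\sigma],\sigma'}\|_F^2\\
&\le CN\varepsilon_0^2+4\|\Delta_{\sigma,[\sigma']}\|_F^2+2\|\Delta_{[\sigma],\sigma'}\|_F^2 .
\end{aligned}
$$
This includes level $0$, where the blocks are single entries.

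The sets $\sigma\times[\sigma']$ are disjoint for different blocks of one level, and so are the sets $[\sigma]\times\sigma'$. Each level therefore multiplies the expected squared error by at most $7$ and adds at most $CN^2\varepsilon_0^2$. Since $7^L\le N^C$, the error bound follows.

Each level needs $O(R)$ products. Subtracting the previous approximations costs $O(NR^2L)$ operations per level, and the factorizations cost $O(NR^2)$. ∎

With $\varepsilon_0=\varepsilon^2N^{-C}$, Markov's inequality gives $\|X-\widehat X\|\le\varepsilon$ with probability at least $1-\varepsilon$. Replacing $\varepsilon$ by $\varepsilon^CN^{-C}$ changes $\lambda$ only by a constant factor, and we do so freely. For a self-adjoint $X$, a product with $X^\top$ is a product with $X$ and two diagonal scalings.

**Theorem 3.4.** *Let item 2 of Assumption 2.2 and (2.4) hold for a diagonal $\beta\ge0$. A hierarchical matrix $\widehat G$ of rank $O(\lambda^{D+2})$, which satisfies $\|G-\widehat G\|\le\varepsilon$ with probability at least $1-\varepsilon$, can be computed in either of the following ways:*

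(a) *from $O(\lambda^{D+3})$ exact solves with $B$ and $O(N\lambda^{2D+6})$ further operations;*

(b) *from the entries of $B$ alone, in $O(N\lambda^{2D+8})$ operations.*

*A product with $\widehat G$ costs $O(N\lambda^{D+3})$ operations. All constants are independent of $\beta$.*

*Proof.* Part (a) follows from Theorem 3.2 and Lemma 3.3. For (b), we first construct a preconditioner for $E$.

Choose $s_0$ with $\|AA^*\|\le s_0\le N^C$, and put
$$
s_j=2^{-j}s_0,\qquad E_j=E+s_j,\qquad \Lambda_j=(\mathrm{Id}+\beta+s_j)^{1/2}.
$$
We construct self-adjoint matrices $Q_j$, each applicable in $O(N\lambda^{D+3})$ operations, with
$$
\tfrac12E_j^{-1}\le Q_j\le2E_j^{-1}.\tag{3.7}
$$
The diagonal matrix $Q_0=(\beta+s_0)^{-1}$ satisfies (3.7).

Suppose that $Q_{j-1}$ has been found. Since $E_j\le E_{j-1}\le2E_j$, the spectrum of $E_j^{1/2}Q_{j-1}E_j^{1/2}$ lies in $[\frac14,2]$. The matrix
$$
X=\sum_{m<n}\big(\mathrm{Id}-\tfrac12Q_{j-1}E_j\big)^m\,\tfrac12Q_{j-1}
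$$
is self-adjoint. By (2.5), with $\beta+s_j$ in place of $\beta$,
$$
\|\Lambda_j(X-E_j^{-1})\Lambda_j\|\le C(7/8)^n .
$$
Take $n=O(\lambda)$ large enough. Then Theorem 3.2, again for $\beta+s_j$, shows that $\Lambda_jX\Lambda_j$ satisfies the hypothesis of Lemma 3.3 with $R=O(\lambda^{D+2})$ and $\varepsilon_0$ as small as required.

By (2.5), $\Lambda_jE_j^{-1}\Lambda_j\ge N^{-C}$. Except with probability $\varepsilon N^{-C}$, the lemma therefore gives a hierarchical matrix $Y$ whose distance from $\Lambda_jE_j^{-1}\Lambda_j$ is at most half the smallest eigenvalue of the latter. Then
$$
Q_j=\tfrac12\Lambda_j^{-1}(Y+Y^*)\Lambda_j^{-1}
$$
satisfies (3.7). Errors do not accumulate, since $Q_{j-1}$ is used only as a preconditioner.

One product with $X$ costs $O(N\lambda^{D+4})$ operations, so one stage costs $O(N\lambda^{2D+7})$. After $O(\log N)$ stages we have $s_j\le c_0^{-2}$, and hence $\frac14E^{-1}\le Q_j\le2E^{-1}$.

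Now put $P=\operatorname{diag}(\mathrm{Id},Q_j)$ for this last $j$. By Lemma 2.3, the self-adjoint matrix $Z=P^{1/2}BP^{1/2}$ satisfies $\|Z\|+\|Z^{-1}\|\le C$. For a small constant $\omega>0$, consider
$$
X'=\omega\sum_{m<n}(\mathrm{Id}-\omega PBPB)^mPBP=G-P^{1/2}(\mathrm{Id}-\omega Z^2)^nZ^{-1}P^{1/2}.
$$
This matrix is self-adjoint and satisfies $\|X'-G\|\le C(1-c)^n$. We take $n=O(\lambda)$ and apply Lemma 3.3 to $X'$, which costs another $O(N\lambda^{2D+7})$ operations. A union bound over the stages completes the proof. ∎

### 3.4. Derivatives of the quantity of interest.

An *elementary diagram* is a connected multigraph with the following data. Each vertex $v$ carries a weight $g_v:\mathcal N\to\mathbb R$. Each edge $e=(v,v')$ carries a level $l_e\le L$ and an offset $o_e$. Some vertices may be *pinned* to prescribed nodes. The value of the diagram is
$$
\sum_{(\mu_v)}\ \prod_vg_v(\mu_v)\prod_{e=(v,v')}\mathbf 1\big[\pi_{l_e}(\mu_{v'})=\pi_{l_e}(\mu_v)+o_e\big],\tag{3.8}
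$$
where $\mu_v$ runs over $\mathcal N$ for each unpinned vertex.

**Lemma 3.5.** *Consider an elementary diagram of bounded size with bounded offsets. If no vertex is pinned, its value can be computed in $O(N\log N)$ operations. Otherwise, after $O(N\log N)$ operations of preprocessing, its value for any positions of the pinned vertices can be computed in $O(\log N)$ operations.*

*Proof.* Insert the edges in order of increasing level. Let $l$ be the current level, and let $\mathcal C$ be a connected component of the graph built so far. We keep a table for $\mathcal C$, indexed by tuples $(\sigma_v)_{v\in\mathcal C}$ of boxes of level $l$. Its entry is the sum (3.8) for $\mathcal C$, restricted to $\mu_v\in\sigma_v$. Initially the components are single vertices and the tables are the weights, restricted to one node for a pinned vertex.

Every inserted edge has level at most $l$, so it forces the level $l$ boxes of its endpoints to have bounded offset. By connectedness, one box of a tuple with nonzero entry determines the others up to $O(1)$ choices. A table thus has $O(N)$ nonzero entries. If $\mathcal C$ contains a pinned vertex, it has only $O(1)$.

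The tables are updated in three ways.

1. To pass to a higher level, add up the entries with the same ancestors.
2. To insert an edge within a component, multiply the entries by its indicator.
3. To insert an edge between two components, multiply the two tables and the indicator. Each entry of either table has $O(1)$ possible partners in the other.

With balanced search trees, each update costs $O(N\log N)$ operations. The value (3.8) is the sum of the entries of the final table.

Tables of components without pinned vertices do not depend on the prescribed nodes. We compute and store them in advance, for every step of the procedure. Each remaining table has $O(1)$ entries, and these are obtained by $O(1)$ searches in earlier or stored tables. ∎

We can now state the main result. We write $\Delta_p=\sum_\nu\partial^2/\partial p_\nu^2$.

**Theorem 3.6.** *Let Assumptions 2.1 and 2.2 hold for some $k\ge2$, and put*
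$$
\kappa=(D+3)(2k-1)+1 .
$$
*There is a randomized algorithm which solves $O(\lambda^{D+3})$ linear-quadratic problems (2.2) and performs $O(N\lambda^\kappa)$ further operations. With probability at least $1-\varepsilon$, its output has both of the following properties.*

(a) *For all $j\le k$ and all nodes $\nu_1,\dots,\nu_j$, the derivative*
$$
\frac{\partial^{\,j}i}{\partial p_{\nu_1}\cdots\partial p_{\nu_j}}(p_0)
$$
*can be read off with error at most $\varepsilon$ in $O(\lambda^\kappa)$ operations.*

(b) *It contains the traces $\Delta_p^{\,j}\,i(p_0)$, $2j\le k$, with error at most $\varepsilon$.*

*The same output can be computed without an external solver for (2.2), in $O(N\lambda^\kappa)$ operations in total. All constants are independent of $h$, $\alpha$ and the active set.*

*Proof.* Let $F=\nabla_x\mathcal L$, and let $y(p)=(x(p),p)$ be the branch from section 2. For a nonempty set $\mathcal S\subset\{1,\dots,j\}$, put $\partial_{\mathcal S}=\prod_{s\in\mathcal S}\partial/\partial p_{\nu_s}$. Let $e_\nu$ be the nodal unit vectors. Differentiating the optimality system with the active controls frozen gives
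$$
\partial_{\{s\}}x=-\mathcal KF'_p\,e_{\nu_s},\qquad
\partial_{\mathcal S}x=-\mathcal K\sum_{|\Pi|\ge2}F^{(|\Pi|)}\big(\partial_{\mathcal S'}y:\mathcal S'\in\Pi\big)\quad(|\mathcal S|\ge2),
$$
where $\Pi$ runs over the partitions of $\mathcal S$. Likewise,
$$
\partial_{\mathcal S}\,i=\sum_\Pi I^{(|\Pi|)}\big(\partial_{\mathcal S'}y:\mathcal S'\in\Pi\big).
$$

By induction, $\partial_{\mathcal S}x$ is a sum of $O(1)$ tree-shaped contractions, each containing at most $2|\mathcal S|-1$ factors $\mathcal K$. Indeed, $1+\sum_{\mathcal S'\in\Pi}(2|\mathcal S'|-1)\le2|\mathcal S|-1$ if $|\Pi|\ge2$. The same count holds for $\partial_{\mathcal S}i$.

We now insert (2.3). Each derivative in (a) becomes a sum of $O(1)$ connected contractions of three kinds of factors:

- at most $2k-1$ factors $G$;
- the unit vectors $e_{\nu_s}$;
- a bounded number of *local tensors*, namely $P_0,P_1,P_2$, $F'_p$, derivatives of $F$ of order at least two, and derivatives of $I$.

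By Assumption 2.1, the nonzero entries of a local tensor have indices at bounded lattice distance from one another and are bounded by $N^C$. The regularization term contributes only to $F'_x$, so it does not occur in these tensors.

Each contraction is a sum of at most $N^C$ products of boundedly many entries, and $\|G\|\le C$. Replacing $G$ by $\widehat G$ therefore changes every derivative, and every trace in (b), by at most $N^C\|G-\widehat G\|$, provided $\|G-\widehat G\|\le1$. We compute $\widehat G$ from Theorem 3.4 with accuracy $\varepsilon N^{-C}$. On a single event of probability at least $1-\varepsilon$, all these errors are then at most $\varepsilon$.

It remains to evaluate the contractions with $\widehat G$. We fix the component $u$, $q$, $z$ or $p$ of each index, which gives $O(1)$ cases, and regard each index as a vertex.

A local tensor is a sum, over $O(1)$ patterns of lattice offsets, of a weight at its first index times level $0$ constraints joining that index to the others. Each factor $\widehat G$ is a sum of $O(\lambda^{D+3})$ elementary kernels (3.1). Each unit vector pins one vertex. Multiplying out, we obtain $O(\lambda^{(D+3)(2k-1)})$ elementary diagrams of bounded size, whose weights and edges do not depend on $\nu_1,\dots,\nu_j$. Lemma 3.5 proves (a).

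For (b), we unpin the vertices and join them in pairs by edges of level $0$ and offset $0$. Lemma 3.5 applies again, since it allows cycles.

The counts of solves and operations follow from Theorem 3.4(a). Since $\kappa\ge2D+8$, Theorem 3.4(b) gives the last assertion. ∎

Table 3.1 compares the result with [8], and Algorithm 3.1 lists the steps.

**Table 3.1.** *Cost for a parameter with $N$ components under Assumptions 2.1 and 2.2. The method of [8] is exact. Theorem 3.6 has error $\varepsilon$ and supplies the entries on demand.*

| | Dual approach of [8] | Theorem 3.6 |
|---|---|---|
| Linear-quadratic problems, Hessian | $N+1$ | $O(\lambda^{D+3})$ |
| Linear-quadratic problems, order $k\ge3$ | not treated | $O(\lambda^{D+3})$ |
| Total operations, including solves | at least $N^2$ | $O(N\lambda^\kappa)$ |

**Algorithm 3.1.** *Derivatives of $i$ up to order $k$.*

1. Assemble $B$ and the local tensors at the reference solution.
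2. Compute $\widehat G$ as in Theorem 3.4(a) or (b).
3. Expand the derivatives into elementary diagrams.
4. Store the tables of all components without pinned vertices.
5. For given nodes $\nu_1,\dots,\nu_j$, complete the tables and add the values of the diagrams.

*Remark* 3.7. Strict complementarity is used only to identify the branch with frozen active controls as the branch of minimizers. If it fails, one may add any set of weakly active nodes to $\mathcal I$, provided that (2.1) holds for the enlarged set. The algorithm then returns the derivatives along the corresponding smooth branch at the same cost.

## 4. Examples.

### 4.1. Example 1.

Let $J=\frac12\|u-u_d\|^2$ and $f_\nu=\phi(u_\nu)$, where $\phi$ is smooth and nondecreasing. The parameter may be added to the source or to $u_d$. In the parabolic case it may be the initial value, which enters $f$ as $-p/\Delta t$ on the first time level. It may also perturb the diffusion coefficient locally, since the additional term $(A_h(p)-A_h)u$ in $f$ has zero derivative with respect to $u$ at $p_0$.

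If $u_0$ is uniformly bounded, then so is $\phi'(u_0)\ge0$. Friedrichs' inequality gives $(Av,v)\ge c\|v\|^2$, and hence $\|A^{-1}\|\le C$. Moreover,
$$
\gamma=1-z_0\,\phi''(u_0).
$$
For affine $\phi$, condition (2.1) therefore holds with $\rho=1$. In general it holds with $\rho=\frac12$ if $|z_0\phi''(u_0)|\le\frac12$ at all nodes. Neither statement restricts $\alpha$ or the active set.

A global low-rank approximation cannot replace Theorem 3.6 here. Take $\phi=0$, no control constraints, the target $u_d+p$, and $I=\frac12\|u\|^2$. Then $U'(p)=(\mathrm{Id}+\alpha A^*A)^{-1}$. On a fixed mesh, the Hessian of $i$, as an operator for $(\cdot,\cdot)$, tends to the identity as $\alpha\to0$.

### 4.2. Example 2.

We show that Theorem 3.2 fails without a uniform constant in (2.1), even for a strictly convex problem with constant coefficients.

Let $\Omega=(0,1)^2$, $a=\mathrm{Id}$, and $h=1/(n+1)$, with $n$ divisible by four. On the standard triangulation, $A_h$ is the five-point Laplacian on the nodes $(m,j)$, $1\le m,j\le n$. Let $\mathcal O$ be the set of nodes with odd $m$. We impose $q=0$ on $\mathcal O$, leave $q$ free elsewhere, and choose
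$$
J=\tfrac12\|\mathbf 1_{\mathcal O}u\|^2,\qquad f(u,p)=p,\qquad \bar q=0,\qquad p_0=0 .
$$
With $I=\frac12\|u\|^2$, Assumptions 2.1 and 2.2 hold for every $\alpha>0$. All their constants except $\rho$ are independent of $\alpha$ and $h$.

**Proposition 4.1.** *For each $n$ and all sufficiently small $\alpha>0$, the following holds. Consider the submatrix of $G$ which maps $r_3$ on the column $m=1$ to $\delta u$ on the column $m=n/2$. Every matrix within $h^2/2$ of it in the spectral norm has rank $n=\sqrt N$.*

*Proof.* Suppose that $u$ and $q$ both vanish on $\mathcal O$. The state equation on $\mathcal O$ then reads
$$
u_{m+1,j}=h^2p_{m,j}-u_{m-1,j}\qquad(m=1,3,\dots,n-1),\qquad u_{0,j}=0 .\tag{4.1}
$$
This recursion determines $u$ uniquely, and the state equation on the even columns then determines $q$. So for each $p$ exactly one admissible control gives $J=0$. Equivalently, $q\mapsto\mathbf 1_{\mathcal O}A_h^{-1}q$ is a bijection from the admissible controls onto $\mathbb R^{\mathcal O}$. As $\alpha\to0$, the linear map $p\mapsto U(p)$ therefore converges to the map defined by (4.1).

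In (4.1) the rows $j$ are decoupled. A unit source at $(1,j)$ produces the values $\pm h^2$ at all even nodes of row $j$, and zero elsewhere. The map $p\mapsto U(p)$ is the component $r_3\mapsto\delta u$ of $G$. The submatrix in question thus converges to $\pm h^2\,\mathrm{Id}$, which proves the claim. ∎

The two columns are at a distance of about $1/2$. For large $n$, we can restrict the submatrix to two nonadjacent boxes of side comparable to one. It then has numerical rank at least $c\sqrt N$ at an accuracy of order $N^{-1}$. The control and the observation together transport information along each mesh row without decay, and a uniform bound (2.1) excludes this.

## 5. Conclusion.

We considered discretized distributed control problems with local parameter dependence, under the regularity and second order conditions of section 2. In this class, the number of linear-quadratic problems needed to approximate the Hessian of a quantity of interest drops from $1+\dim\mathcal P$ to a polylogarithm, and the same holds at every fixed order. The total work is nearly linear in the number of nodes and includes the solution of the linear systems. Given the constants in the assumptions, none of the bounds depends on the regularization parameter or on the active set.

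The proof rests on the fact that both quantities disappear from the commutator of the optimality system with a cutoff function. Example 2 shows that the resulting rank estimate can fail when the control and the observation are both restricted to interlacing sets. We have not addressed finite precision arithmetic or attempted to minimize the logarithmic factors.

## References

[1] N. Alger, P. Chen, and O. Ghattas, *Tensor train construction from tensor actions, with application to compression of large high order derivative tensors*, SIAM J. Sci. Comput., 42 (2020), pp. A3516–A3539.

[2] I. Ambartsumyan, W. Boukaram, T. Bui-Thanh, O. Ghattas, D. Keyes, G. Stadler, G. Turkiyyah, and S. Zampini, *Hierarchical matrix approximations of Hessians arising in inverse problems governed by PDEs*, SIAM J. Sci. Comput., 42 (2020), pp. A3397–A3426.

[3] M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003), pp. 1–28.

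[4] N. Boullé, D. Halikias, and A. Townsend, *Elliptic PDE learning is provably data-efficient*, Proc. Natl. Acad. Sci. USA, 120 (2023).

[5] T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson, *Near-optimal hierarchical matrix approximation from matrix-vector products*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2025.

[6] M. Faustmann, J. M. Melenk, and D. Praetorius, *$\mathcal H$-matrix approximability of the inverses of FEM matrices*, Numer. Math., 131 (2015), pp. 615–642.

[7] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987), pp. 325–348.

[8] R. Griesse and B. Vexler, *Numerical sensitivity analysis for the quantity of interest in PDE-constrained optimization*, SIAM J. Sci. Comput., 29 (2007), pp. 22–48.

[9] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

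[10] J. Hart, B. van Bloemen Waanders, and R. Herzog, *Hyper-differential sensitivity analysis of uncertain parameters in PDE-constrained optimization*, arXiv:1909.07336, 2019.

[11] J. Levitt and P.-G. Martinsson, *Randomized compression of rank-structured matrices accelerated with graph coloring*, J. Comput. Appl. Math., 451 (2024).

[12] M. Li, G. L. Miller, and R. Peng, *Iterative row sampling*, in Proceedings of the 54th IEEE Symposium on Foundations of Computer Science, 2013.

[13] L. Lin, J. Lu, and L. Ying, *Fast construction of hierarchical matrix representation from matrix-vector multiplication*, J. Comput. Phys., 230 (2011), pp. 4071–4087.

[14] M. Porcelli, V. Simoncini, and M. Tani, *Preconditioning of active-set Newton methods for PDE-constrained optimal control problems*, SIAM J. Sci. Comput., 37 (2015), pp. S472–S502.

[15] F. Schäfer and H. Owhadi, *Sparse recovery of elliptic solvers from matrix-vector products*, SIAM J. Sci. Comput., 46 (2024), pp. A998–A1025.

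[16] F. Schäfer, T. J. Sullivan, and H. Owhadi, *Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity*, Multiscale Model. Simul., 19 (2021), pp. 688–730.

[17] J. Schöberl and W. Zulehner, *Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 752–773.

[18] M. Stoll and A. Wathen, *Preconditioning for partial differential equation constrained optimization with control constraints*, Numer. Linear Algebra Appl., 19 (2012), pp. 53–71.

[19] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, *Practical sketching algorithms for low-rank matrix approximation*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1454–1485.

[20] W. Zulehner, *Nonstandard norms and robust estimates for saddle point problems*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 536–560.
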